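\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}

\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\tht}{{\boldsymbol{\theta}}}
\newcommand{\hth}{\hat{\boldsymbol{\theta}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\pd}{\partial}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{\bf A short proof of exponential parameter convergence for a class of
systems with monotonic parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the exponential convergence theorem of Tyukin,
Prokhorov and van Leeuwen. The theorem concerns persistently excited adaptive
systems in which a bounded error implies a bounded state, and the uncertainty
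is monotonic, with linear upper and lower growth bounds, in a linear
functional of the parameters. We differentiate the product of the accumulated
excitation matrix and the parameter error. One application of the
Cauchy--Schwarz inequality then gives contraction over every excitation
window. The accompanying stability theorem is proved as well. The original
statements need amendments: one constant is inverted, an optional term of the
estimator must have the opposite sign and be symmetric and bounded, and one
auxiliary limit requires derivative bounds uniform in time. Counterexamples
to the unamended statements are provided.
\end{abstract}

{\bf Keywords:} adaptive control, monotonic parametrization, persistent
excitation, exponential convergence, degenerate gradient flows

\section{Introduction}

Convergence of a parameter estimator often comes down to the equation
$\dot\z=-\Gamma M(t)\z$, where $\Gamma$ is a positive definite gain and
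$M(t)$ is bounded, symmetric and positive semidefinite. The matrix $M(t)$ may
be singular at every instant. Persistent excitation says only that its
integrals over windows of a fixed length are uniformly positive definite.
Tyukin, Prokhorov and van Leeuwen \cite{TPL04} brought a class of nonlinearly
parameterized control systems to this form. Their main result
\cite[Theorem 2]{TPL04} is that the tracking and parameter errors then decay
exponentially. Their proof writes the solution as the exponential of
$-\Gamma\int M$, which is not valid for noncommuting coefficients. Their later
paper \cite{TPL07} bases its rate estimates on earlier results instead.

Two kinds of argument are known to supply the missing step. The first works
on one window at a time. It shows that uniform observability survives output
injection \cite{Anderson}, \cite[Section 2.5]{SB}, or compares the solution
with its value at the start of the window and estimates the drift. See also
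\cite{MN,SM} for early results, \cite{Brockett} for an estimate through the
integral of $M$, and \cite{AK,CMP} for comparisons of the rates.

The second constructs a strict Lyapunov function \cite{MST,LPM,RM,VT}. This
requires an auxiliary time-varying matrix, bounds for that matrix, and weights
large enough to absorb the cross terms. In both kinds of argument a remainder
appears and has to be dominated.

The proof given here produces no such remainder. With
$G(s)=\int_t^sM(\tau)d\tau$, the product rule gives
\begin{equation}\label{key}
\frac{d}{ds}(G\z)=(I-G\Gamma)\,M\z .
\end{equation}
The vector $G\z$ vanishes at the start of a window and controls $\z$ at its
end. The right-hand side is a bounded matrix times $M\z$, whose square is
controlled by the loss of energy. Integrating (\ref{key}) therefore bounds the
energy that remains by a multiple of the energy just lost, and this is
exponential decay.

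Pairing the error with an integral of the excitation is an old idea. The
closest precedents we know are Brockett's use of a quadratic form built from
$G$ \cite{Brockett}, and the Lyapunov function of Marino, Santosuosso and
Tomei \cite{MST}, in which the parameter error is multiplied by a filtered
Gramian.\footnote{These two descriptions are from memory. No proof below
depends on them or on any other cited result.} Our contribution is the
observation that the linear identity (\ref{key}) suffices by itself. The
estimator, its error equation and the energy function are those of
\cite{TPL04}.

As printed, the two theorems of \cite{TPL04} admit counterexamples, so we
prove their seven conclusions in amended form and list the changes. When the
optional term $\beta$ of the estimator is zero, exponential convergence is
proved under exactly the printed hypotheses. We also treat nonzero $\beta$,
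which the original proof of exponential convergence leaves out.

Section 2 describes the systems. Section 3 states the theorems and compares
the proof with earlier ones. The counterexamples occupy Section 4, Section 5
concludes, and the Appendix contains the proofs.

\section{Problem Formulation}

We keep the setting of \cite{TPL04} and its numbering of assumptions and
properties. The plant is
\begin{equation}\label{plant}
\dot\x_1=\bff_1(\x)+\bfg_1(\x)u,\qquad
\dot\x_2=\bff_2(\x,\tht)+\bfg_2(\x)u,
\end{equation}
with state $\x=(\x_1,\x_2)\in\Real^n$, scalar input $u$, and an unknown
constant $\tht$ in a closed ball or cube $\Omega_\theta\subset\Real^d$. The
block $\x_1$ may be empty. The fields $\bff=(\bff_1,\bff_2)$ and
$\bfg=(\bfg_1,\bfg_2)$ are Borel and locally bounded. We call a function of
state, parameters and time {\it uniformly locally bounded} if it is bounded
over all $t\ge0$ whenever its other arguments stay in a bounded set.

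The control goal is described by a scalar $C^1$ function $\psi(\x,t)$ whose
Lie derivative $L_{\bfg}\psi$ is bounded away from zero. Put
$f(\x,\tht,t)=L_{\bff(\x,\tht)}\psi(\x,t)$. Given an estimate $\hth$, the input
is
\begin{equation}\label{control}
u=-(L_{\bfg}\psi)^{-1}\left(f(\x,\hth,t)+\varphi(\psi)+\pd\psi/\pd t\right).
\end{equation}
Here $\varphi\in C^1$, $s\varphi(s)>0$ for $s\ne0$, and
$Q(s)=\int_0^s\varphi(\xi)d\xi\to\infty$ as $|s|\to\infty$. Along solutions,
\begin{equation}\label{error}
\dot\psi=-\varphi(\psi)+\mu,\qquad \mu=f(\x,\tht,t)-f(\x,\hth,t).
\end{equation}

\begin{assume}\label{a1}
If $\psi(\x(t),t)$ is bounded along a solution, then so is $\x(t)$.
\end{assume}

In the remaining assumptions $\tht'$ ranges over a set containing all values
taken by the estimate, for instance $\Real^d$. We abbreviate
$\Delta f=f(\x,\tht',t)-f(\x,\tht,t)$.

\begin{assume}[Monotonicity and Upper Growth Bound]\label{a2}
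For some $C^1$ function $\al(\x,t)\in\Real^d$ and some $D>0$,
\[
\Delta f\cdot\al^T(\tht'-\tht)\ge0,\qquad
|\Delta f|\le D\,|\al^T(\tht'-\tht)|.
\]
\end{assume}

Write $\z=\hth-\tht$. Assumption \ref{a2} says that along a solution
\begin{equation}\label{kappa}
\mu=-\kappa(t)\,\al^T\z,\qquad 0\le\kappa(t)\le D.
\end{equation}
This determines the measurable function $\kappa$ where $\al^T\z\ne0$, and we
set $\kappa=D$ elsewhere. The question is how to pass from information about
the single number $\al^T\z$ to exponential decay of the whole vector $\z$.

\section{Main Results}

Fix $\Gamma=\Gamma^T>0$ and a $C^1$ function $\Psi(\x,t)\in\Real^d$, and put
\[
\mathcal{A}=\frac{\pd}{\pd t}+L_{\bff_1}+uL_{\bfg_1},\qquad
\beta=\frac{\pd\Psi}{\pd\x_2}-\psi\frac{\pd\al}{\pd\x_2},
\]
where $L_{\bff_1}$ and $L_{\bfg_1}$ differentiate in $\x_1$ only. In this
notation the estimator of \cite{TPL04} reads
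\begin{equation}\label{alg}
\begin{aligned}
\hth&=\Gamma(\psi\al-\Psi+\hth_I),\\
\dot{\hth}_I&=\varphi(\psi)\al+\mathcal{A}\Psi-\psi\mathcal{A}\al
+\beta\,(\bff_2(\x,\hth)+\bfg_2(\x)u).
\end{aligned}
\end{equation}

\begin{assume}\label{a3}
Either $\beta=0$, in which case we put $B=0$, or $\bff_2$ is differentiable in
the parameters and the matrix
\[
B(\x,\tht',t)=-\beta\mathcal{F},\qquad
\mathcal{F}=\int_0^1\frac{\pd\bff_2}{\pd\tht}
\bigl(\x,\tht+\lambda(\tht'-\tht)\bigr)d\lambda,
\]
is symmetric and positive semidefinite.
\end{assume}

As in \cite{TPL04}, existence of solutions is taken for granted. The theorems
apply to every locally absolutely continuous solution of (\ref{plant}),
(\ref{control}), (\ref{alg}) on $[0,\infty)$, and differential relations hold
almost everywhere. We write $\psi(t)=\psi(\x(t),t)$ and
\[
V(t)=\tfrac12\,\z(t)^T\Gamma^{-1}\z(t),\qquad
\Lambda(r)=\max\{|s|:\ Q(s)\le r\}.
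\]

\begin{thm}[Stability]\label{t1}
Under Assumptions \ref{a2} and \ref{a3}:

P1) $\varphi(\psi)$ and $\dot\psi$ belong to $L_2$;

P2) $V$ is non-increasing;

P3) $\mu$ belongs to $L_2$;

P4) $\psi(t)\to0$, the estimate $\hth$ is bounded, and under Assumption
\ref{a1} so is $\x$.

\noindent Quantitatively,
\begin{equation}\label{bounds}
\begin{aligned}
\|\varphi(\psi)\|_2^2+\|\dot\psi\|_2^2&\le 2Q(\psi(0))+DV(0),\\
\|\psi\|_\infty&\le\Lambda\bigl(Q(\psi(0))+DV(0)/4\bigr).
\end{aligned}
\end{equation}
Suppose also that Assumption \ref{a1} holds, that $f\in C^1$, and that $f$,
its first derivatives, $\pd\psi/\pd t$, $\al$ and $B$ are uniformly locally
bounded. Then

P5) $\mu(t)\to0$ and $\dot\psi(t)\to0$.
\end{thm}

Identification calls for a lower growth bound as well.

\begin{assume}\label{a4}
For each bounded set of states there is $D_1\in(0,D]$ such that
$|\Delta f|\ge D_1|\al^T(\tht'-\tht)|$ on that set.
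\end{assume}

\begin{thm}[Exponential Convergence]\label{t2}
Take $\varphi(\psi)=K\psi$ with $K>0$. Under Assumptions \ref{a2} and \ref{a3}:

P6) $|\psi(t)|\le|\psi(0)|e^{-Kt}+\sqrt{DV(0)/(2K)}$.

\noindent Suppose also that Assumptions \ref{a1} and \ref{a4} hold, that $\al$
and $B$ are uniformly locally bounded, and that for some $L,\delta>0$
\begin{equation}\label{PE}
\int_t^{t+L}\al(\x(\tau),\tau)\al(\x(\tau),\tau)^Td\tau\ge\delta I
\qquad\text{for all }t\ge0.
\end{equation}
Then

P7) $\psi(t)$ and $\|\hth(t)-\tht\|$ tend to zero exponentially.
\end{thm}

These statements amend those of \cite{TPL04} in four respects.\footnote{We
also use both half-lines in the definition of $\Lambda$ and in the growth
condition on $Q$. This changes nothing for odd $\varphi$, and hence nothing
in Theorem \ref{t2}. With the positive half-line alone, the $L_\infty$ bound
fails at $t=0$ if $\z(0)=0$ and $Q(\psi(0))<Q(|\psi(0)|)$.}
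\begin{enumerate}
\item[(i)] The printed estimates have $1/D$ in place of $D$. They follow from
ours if $D\le1$ and can fail otherwise (Example 1).
\item[(ii)] The printed sign condition is $\beta\mathcal{F}\ge0$ for
$\tht'\in\Omega_\theta$. The sign has to be reversed, and the condition is
needed where the estimate actually lies (Example 1).
\item[(iii)] We read semidefiniteness as including symmetry, and we bound $B$
in P5 and P7. Neither requirement can be omitted (Example 2).
\item[(iv)] In P5 we make explicit the uniform bounds on $\pd\psi/\pd t$ and
on the derivatives of $f$ that the original proof uses to bound $\dot\mu$.
The printed hypotheses alone do not imply P5 (Example 3).
\end{enumerate}
Only (ii) and (iii) affect P7, and both are void when $\beta=0$.

The Appendix shows that $\dot\z=-\Gamma M\z$ with $M=\kappa\al\al^T+B$, and
the proof uses excitation only through $M$. We thus obtain a precise form of
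the remark in \cite{TPL04} that the term containing $\beta$ can contribute to
the excitation.

\begin{cor}\label{c1}
In Theorem \ref{t2}, Assumption \ref{a4} and condition (\ref{PE}) may together
be replaced by the condition that, for some $L,\rho>0$,
\begin{equation}\label{PEM}
\int_t^{t+L}(\kappa\al\al^T+B)\,d\tau\ge\rho I\qquad\text{for all }t\ge0.
\end{equation}
\end{cor}

To see what (\ref{key}) saves, consider the shortest earlier routes from
$\dot V=-\z^TM\z$ and (\ref{PEM}) to decay. The drift argument substitutes
$\z(t)=\z(s)-\int_t^s\dot\z$ into $\int\z(t)^TM(s)\z(t)ds$, splits the square,
and estimates an iterated integral. Differentiating $\z^TG\z$ produces the
cross term $-2\z^TG\Gamma M\z$, whose undissipated factor $\z$ must be bounded
and then absorbed. A filtered Gramian requires a lower bound for the filter
state and a choice of weight. With (\ref{key}) these steps disappear, and the
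passage is the single chain of inequalities (\ref{window}) below. The price
is that the resulting rate, although explicit, is not sharp. The optimal order
in fixed dimension is determined in \cite{CMP}.

\section{Examples}

The examples justify the amendments and play no part in the proofs. They use
the error equation (\ref{z}), whose derivation does not need the sign or
symmetry of $B$. Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold in all of
them. Unless stated otherwise, $\Gamma=I$ and $\varphi(\psi)=\psi$. We fix a
smooth function $p\in L_2$ with $0\le p\le1/2$ that does not tend to zero,
such as a train of narrowing pulses.

\medskip
{\it Example 1. The constant and the sign.} Let $\dot x=2\theta+u$, $\psi=x$,
$\alpha=1$, $\Psi=0$ and $K=D=2$. If $\psi(0)=0$ and $z(0)=1$, then
$z=e^{-2t}$ and $\psi=-2te^{-2t}$. Hence $|\psi(1/2)|=1/e$, which exceeds the
bound $1/4$ given by the printed P6.

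Next let $\dot x=\theta+u$, $\psi=\Psi=x$ and $\alpha=1$. Then
$\beta\mathcal{F}=1$, so the printed sign condition holds, as does (\ref{PE}).
But $M=0$, the estimate never moves, and P7 fails.

Finally let $\dot x_a=\theta+u$, $\dot x_b=-x_b+h(\theta)$, $\psi=x_a$,
$\alpha=1$ and $\Psi=-x_b$, with $h$ smooth and zero on $\Omega_\theta$. Then
$B=0$ for $\theta'\in\Omega_\theta$, while $\dot z=-z-h(\hat\theta)$. If
$h(\theta')=\theta-\theta'$ at some $\theta'\notin\Omega_\theta$, an estimate
started at $\theta'$ stays there.

\medskip
{\it Example 2. A rotating regressor.} Let $J$ be the rotation of the plane by
$\pi/2$, and consider
\[
\dot\x_1=J\x_1,\qquad \dot x_a=\x_1^T\tht+u,\qquad \dot\x_b=-\x_b+\tht,
\qquad\|\x_1(0)\|=1.
\]
Take $\x_2=(x_a,\x_b)$, $\psi=x_a$, $\al=\x_1$ and $\Psi=-B(t)\x_b$, where
$B(t)$ is any smooth $2\times2$ matrix function. Then
$-\beta\mathcal{F}=B(t)$, condition (\ref{PE}) holds with $L=2\pi$ and
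$\delta=\pi$, and
\[
\dot\z=-(\al\al^T+B)\z .
\]
The matrix $B=-J$ is bounded and has a nonnegative quadratic form, yet
$\z=J\al$ is a solution of constant length. So symmetry cannot be omitted.

To see that boundedness cannot be omitted either, put
\[
r=\exp\Bigl(-\int_0^t(p(s)^2+e^{-s})ds\Bigr),\qquad
\z=r\bigl(p\,\al+\sqrt{1-p^2}\,J\al\bigr),
\]
and $\w=-\dot\z-\al\al^T\z$. Then $\z^T\w=r^2e^{-t}>0$. The matrix
$B=\w\w^T/(\z^T\w)$ is smooth, symmetric and positive semidefinite, and
$B\z=\w$, so $\z$ is a solution. Since $r$ has a positive limit, neither $\z$
nor $\mu=-rp$ tends to zero, and P5 and P7 both fail. This is an instance of a
known effect of unbounded gains; see \cite[Remark 1.2]{CMP}.

The same plant shows why the exponential formula of \cite{TPL04} cannot be
used. For $B=0$ and $\Gamma=\gamma I$ that formula predicts the rate
$\gamma/2$. In the frame $\al,J\al$, however, the equation has constant
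coefficients and characteristic polynomial $s^2+\gamma s+1$. For $\gamma>2$
its slower rate is below $1$.

\medskip
{\it Example 3. A rapidly moving target.} Let $\dot x=\theta x+u$,
$\psi=x-p(t)$, $\alpha=x$ and $\Psi=x^2/2-p(t)x$. Then $\beta=0$ and the printed
hypotheses of P5 hold. By P1 and P4, $x=\psi+p$ lies in $L_2$ and does not tend
to zero. Since $\dot z=-x^2z$, a nonzero initial error has a nonzero limit.
Hence $\mu=-xz$ does not tend to zero.

\section{Conclusion}

Under the hypotheses of Theorem \ref{t2}, exponential convergence of the
estimates follows from the energy balance, the product rule (\ref{key}) and the
Cauchy--Schwarz inequality. No observability theory, drift estimate or strict
Lyapunov function is involved. The nonlinear parametrization and the optional
term of the estimator enter only through the bounded semidefinite matrix $M$,
so they need no separate treatment. We have not considered the switching
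scheme that \cite{TPL04} proposes for locally monotonic parametrizations.

\section{Appendix}

{\it Proof of Theorem \ref{t1}.} By the chain rule and the definition of
$\beta$,
\[
\frac{d}{dt}(\psi\al-\Psi)
=\dot\psi\al+\psi\mathcal{A}\al-\mathcal{A}\Psi-\beta\dot\x_2 .
\]
Add $\dot{\hth}_I$ from (\ref{alg}), and use (\ref{error}), (\ref{kappa}) and,
if $\beta\ne0$, the identity $\bff_2(\x,\hth)-\bff_2(\x,\tht)=\mathcal{F}\z$.
The result is
\begin{equation}\label{z}
\Gamma^{-1}\dot\z=\mu\al+\beta\bigl(\bff_2(\x,\hth)-\bff_2(\x,\tht)\bigr)
=-M\z,\qquad M=\kappa\al\al^T+B,
\end{equation}
with $B$ evaluated at $\tht'=\hth$. Since $B\ge0$ and $0\le\kappa\le D$,
\begin{equation}\label{energy}
-\dot V=\z^TM\z\ge\kappa(\al^T\z)^2\ge\mu^2/D .
\end{equation}
This gives P2, and also P3 with $\|\mu\|_2^2\le DV(0)$. By (\ref{error}),
\[
\mu^2=\varphi(\psi)^2+\dot\psi^2+2\frac{d}{dt}Q(\psi)\ge4\frac{d}{dt}Q(\psi).
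\]
Integrating the equality and the inequality, and using $Q\ge0$, we obtain the
two bounds (\ref{bounds}) and hence P1.

The derivative $\varphi(\psi)\dot\psi$ of $Q(\psi)$ is integrable by P1, so
$Q(\psi(t))$ has a limit $q$. If $q>0$, then $\psi$ eventually stays in the
compact set $\{q/2\le Q\le2q\}$, on which $|\varphi|$ has a positive minimum.
This contradicts P1. Thus $q=0$ and $\psi\to0$. The estimate is bounded by P2,
and the state is bounded under Assumption \ref{a1}. This is P4.

Under the hypotheses of P5, equations (\ref{control}), (\ref{plant}) and
(\ref{z}) show in turn that $u$, $\dot\x$ and $\dot\z$ are bounded. So is
$\dot\mu$, by the chain rule. Following the idea of \cite{Tao}, note that
$\mu^3$ then has the integrable derivative $3\mu^2\dot\mu$. Hence $\mu$ has a
limit, which is zero by P3, and $\dot\psi=\mu-\varphi(\psi)\to0$.
\hfill$\square$

\medskip
{\it Proof of Theorem \ref{t2}.} For $0\le s\le t$, equation (\ref{error})
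gives $\psi(t)=e^{-K(t-s)}\psi(s)+\int_s^te^{-K(t-\tau)}\mu(\tau)d\tau$, and
(\ref{energy}) gives $\int_s^t\mu^2\le DV(s)$. As in \cite{TPL04}, the
Cauchy--Schwarz inequality yields
\begin{equation}\label{psi}
|\psi(t)|\le|\psi(s)|e^{-K(t-s)}+\sqrt{DV(s)/(2K)} .
\end{equation}
The case $s=0$ is P6.

We turn to P7. By P4, $\x$ and $\hth$ are bounded. The symmetric matrix $M$
therefore satisfies $D_1\al\al^T\le M\le mI$ along the solution, for some
constants $D_1,m>0$. The lower bound and (\ref{PE}) give (\ref{PEM}) with
$\rho=D_1\delta$. From $0\le M\le mI$ we get $M^2\le mM$, and so
$\|M\z\|^2\le-m\dot V$.

Fix $t\ge0$ and put $G(s)=\int_t^sM(\tau)d\tau$. Then $G(t)=0$,
$G(t+L)\ge\rho I$, and $\|I-G\Gamma\|\le C:=1+mL\|\Gamma\|$ on $[t,t+L]$. By
(\ref{z}), the derivative of $G\z$ is $M\z+G\dot\z=(I-G\Gamma)M\z$. Hence
\begin{equation}\label{window}
\begin{aligned}
\rho^2\|\z(t+L)\|^2&\le\|G(t+L)\z(t+L)\|^2
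=\Bigl\|\int_t^{t+L}(I-G\Gamma)M\z\,ds\Bigr\|^2\\
&\le C^2L\int_t^{t+L}\|M\z\|^2ds\le C^2Lm\,\bigl(V(t)-V(t+L)\bigr).
\end{aligned}
\end{equation}
Since $\|\z\|^2\ge2\lambda_{\min}(\Gamma)V$, it follows that
\[
(1+c)V(t+L)\le V(t),\qquad c=\frac{2\rho^2\lambda_{\min}(\Gamma)}{C^2Lm}>0 .
\]
Together with P2 this gives $V(t)\le(1+c)^{-\lfloor t/L\rfloor}V(0)$, so $\z$
decays exponentially. As $\psi$ is bounded, (\ref{psi}) with $s=t/2$ shows that
$\psi$ does too. \hfill$\square$

\medskip
{\it Proof of Corollary \ref{c1}.} In the preceding proof, Assumption \ref{a4}
and condition (\ref{PE}) served only to establish (\ref{PEM}).
\hfill$\square$

\end{document}
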